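# Clustering by Votes of Axis-Parallel Cuts: Near-Optimal Cost from Almost Linearly Many Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A tangle describes a cluster by many cuts that point towards it, and a member of the cluster may violate some of these pointers. We determine how accurate descriptions of this kind can be when the cuts are axis-parallel and points are assigned by a weighted vote.

Let $k$ centers in any dimension be given. For $k$-means, $O(k\varepsilon^{-2}\log(k/\varepsilon)\log(2/\varepsilon))$ cuts, with cluster-dependent weights, assign every point to a center whose expected squared distance is within a factor $1+\varepsilon$ of the best. For $k$-medians in $\ell_1$, $O(k/\varepsilon^2)$ data-dependent cuts with common weights achieve the factor $1+\varepsilon$ on any dataset. Threshold trees with $k$ leaves must lose factors $\Omega(k)$ and $\Omega(\log k)$.

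Among all rules that assign points to the given centers, our number of cuts is optimal up to a constant for $k$-medians and up to the two logarithms for $k$-means. If every cluster description must also satisfy the consistency condition of a tangle, $O(k\log k)$ cuts still give a constant factor for $k$-means.

## 1 Introduction

This paper proves worst-case guarantees for a form of interpretable clustering suggested by tangles. Klepper et al. (2020) describe a cluster by orienting a collection of cuts towards it. With axis-parallel cuts, every pointer is a readable statement about one feature. They analyze this idea for a mixture of two Gaussians, and they contrast it with explaining a clustering by a decision tree.

For trees, the loss in accuracy is well understood. It is called the *price of explainability* (Dasgupta et al., 2020). With $k$ leaves it is $(1+o(1))\ln k$ for $k$-medians and $\Omega(k)$ for $k$-means (Gamlath et al., 2021; Gupta et al., 2023). We ask for the price of describing clusters by pointers instead.

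Consider patients grouped by laboratory values. In a tree, one atypical value sends a patient down the wrong branch, and no later question corrects this. In the tangle view, each group has a typical answer to every question, and the patient joins the group whose answers fit best. One atypical value can then be outvoted. The difficulty is to do this with few questions. Every pair of groups needs reliable questions, and the pairs may differ in different features and at very different scales.

**What does voting achieve?** Almost linearly many questions serve all pairs at once, and they bring the price down to $1+\varepsilon$. No separation or distributional assumption is needed.

- **$k$-means.** From the centers alone we sample $O(k\varepsilon^{-2}\log(k/\varepsilon)\log(2/\varepsilon))$ cuts whose vote has expected price $1+\varepsilon$. A variant compares any two clusters using only $O(\varepsilon^{-2}\log(k/\varepsilon)\log(2/\varepsilon))$ of these cuts (Theorem 1).
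- **Consistency.** If each cluster may orient its own subset of the cuts, the descriptions can be made tangles of the dataset at a constant price (Theorem 2).
- **The role of the weights.** For $k$-means, weights that depend only on the cut can have price $\Omega(k^{1/3})$ (Theorem 3). For $k$-medians, such weights give price $1+\varepsilon$ with $O(k/\varepsilon^2)$ cuts (Theorem 4).
- **Optimality.** For both objectives, every rule that assigns points to the given centers from $m\ge k$ cuts has worst-case price $1+\Omega(\sqrt{k/m})$ (Theorem 5).

The main result is Theorem 1. Its key step uses an electrical network on the centers to show that the demands of all $\binom k2$ pairs can be met by one density of thresholds with nearly linear total mass.

As in the work on trees, the centers are an input. We make no claim that the tangle search tree of Klepper et al. finds these descriptions.

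## 2 Votes: Notation and definitions

Fix a set $C$ of $k\ge2$ distinct centers in $\mathbb R^d$. A **cut** $P=(i,\theta)$ has the sides $\{x:x_i\le\theta\}$ and $\{x:x_i>\theta\}$. An **orientation** of a set of cuts selects one side of each. Following Klepper et al., it is a **tangle** of a dataset $V$ with **agreement parameter** $a$ if any three selected sides share at least $a$ points of $V$.

Each center $\mu$ induces the orientation that selects the sides containing $\mu$. A point $x$ violates such a pointer if the cut separates $x$ from $\mu$.

**Definition (Vote).** A vote consists of a finite set $\mathcal P$ of cuts and weights $w_\mu(P)\ge0$. It assigns $x$ to the center with the smallest *penalty*
$$S_\mu(x)=\sum_{P\in\mathcal P}w_\mu(P)\,\mathbf 1\{P\text{ separates }x\text{ from }\mu\},$$
with ties broken by a fixed order of the centers. It has *common weights* if $w_\mu(P)$ does not depend on $\mu$.

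Assigning $x$ to $\mu$ costs $\|x-\mu\|_2^2$ for **$k$-means** and $\|x-\mu\|_1$ for **$k$-medians**. We write $\mathrm{cost}(V,C)$ for the total cost of assigning each point of $V$ to a nearest center. The **price** of a rule is its total cost divided by $\mathrm{cost}(V,C)$.

Recomputing the centers afterwards can only lower the cost. So with $\alpha$-approximate centers, price $1+\varepsilon$ gives an $\alpha(1+\varepsilon)$-approximate clustering.

## 3 Basic algorithm for $k$-means

### 3.1 Constructing the set of cuts

The algorithm has a parameter $\eta\in(0,1/16]$, and we put $\Lambda=18\eta^{-2}\ln(2k^2/\eta)$.

For a pair of centers $e=\{\mu,\nu\}$, let $\rho_e=\|\mu-\nu\|_2$. Let $I_{e,i}$ be the interval between $\mu_i$ and $\nu_i$, and let $\delta_{e,i}$ be its length. Put
$$D_{e,i}(\theta)=\max\{|\theta-\mu_i|,|\theta-\nu_i|\}.$$
The cut $(i,\theta)$ is **relevant** for $e$ if $\delta_{e,i}>0$ and $D_{e,i}(\theta)\le\delta_{e,i}/\eta$. Define
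$$\pi_e(i,\theta)=\frac{\delta_{e,i}^2}{\rho_e^2\,D_{e,i}(\theta)}$$
on the cuts relevant for $e$, and $\pi_e=0$ elsewhere. Let $\pi=\max_e\pi_e$. An integral over cuts always means $\sum_i\int d\theta$. With this convention, $\int\pi_e=2\ln(2/\eta)$.

Draw $\mathcal P$ as a Poisson process with intensity $\Lambda\pi$. Give each cut an independent uniform mark in $[0,1]$. Let $\mathcal P_e$ consist of the cuts whose mark is below $\pi_e/\pi$. This is a Poisson process with intensity $\Lambda\pi_e$.

To sample $\mathcal P$, let each pair propose cuts at intensity $\Lambda\pi_e$, and keep a proposal if that pair is the first to attain the maximum in $\pi$. This takes expected time polynomial in $k$, $d$ and $1/\eta$.

### 3.2 Checking the sample

For $\theta\in I_{e,i}$ put $t_e(i,\theta)=2\min\{|\theta-\mu_i|,|\theta-\nu_i|\}$, and put $t_e=0$ elsewhere. We resample until the following conditions hold for all pairs $e$:

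1. $|\mathcal P|\le128\Lambda k\,(\lceil\log_2(1/\eta)\rceil+1)$.
2. $|\mathcal P_e|\le4\Lambda\ln(2/\eta)$.
3. Both $\sum_{P\in\mathcal P}\frac{t_e(P)}{\Lambda\pi(P)}$ and $\sum_{P\in\mathcal P_e}\frac{t_e(P)}{\Lambda\pi_e(P)}$ are at least $\rho_e^2/4$.

A sample passes with probability at least $1/2$ (Lemma 9).

### 3.3 Post-processing the cuts into a clustering

We offer two rules.

**One vote.** Use the weights
$$w_\mu(i,\theta)=\frac{2|\theta-\mu_i|}{\Lambda\pi(i,\theta)}.$$
A violated pointer thus counts in proportion to its distance from the center.

**Short duels.** For $\mu\in e$, define $S^e_\mu(x)$ like $S_\mu(x)$, with $\mathcal P_e$ and $\pi_e$ in place of $\mathcal P$ and $\pi$. The *deficit* of $\mu$ against $\nu$ is $S^e_\mu(x)-S^e_\nu(x)$, where $e=\{\mu,\nu\}$. Assign $x$ to a center whose largest deficit is smallest.

Both rules see $x$ only through its sides of the cuts in $\mathcal P$.

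## 4 Use Case: $k$-means

All proofs are in the appendix.

### 4.1 Main result

**Theorem 1 (Votes preserve the $k$-means cost).** Let $C$ be any set of $k$ centers in $\mathbb R^d$, let $\varepsilon\in(0,1]$, and run the algorithm with $\eta=\varepsilon/154$. Then
$$|\mathcal P|=O\!\left(\frac{k}{\varepsilon^2}\log\frac k\varepsilon\log\frac2\varepsilon\right),\qquad |\mathcal P_e|=O\!\left(\frac{1}{\varepsilon^2}\log\frac k\varepsilon\log\frac2\varepsilon\right)\ \text{ for all }e.$$
Under either rule, for every $x\in\mathbb R^d$ the assigned center $\hat\mu(x)$ satisfies
$$\mathbb E\,\|x-\hat\mu(x)\|_2^2\le(1+\varepsilon)\min_{\mu\in C}\|x-\mu\|_2^2 .$$

The algorithm never looks at the data, so the expected price is at most $1+\varepsilon$ on every dataset. By Jensen's inequality, the same bound holds for unsquared Euclidean distances.

### 4.2 Making the orientations consistent

On arbitrary data, some sampled cuts pass through the middle of a cluster. The orientation induced by its center then need not be a tangle. We repair this by letting each cluster ignore such cuts.

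**Theorem 2 (Tangles have a constant price).** Let $V$ be a finite dataset, partitioned into nonempty clusters $V_\mu$ by nearest center. There are a set $\mathcal P$ of $O(k\log k)$ cuts and subsets $\mathcal P^\mu\subseteq\mathcal P$ with the following properties.

1. The orientation of $\mathcal P^\mu$ towards $\mu$ is a tangle with agreement parameter $\lceil|V_\mu|/4\rceil$.
2. For suitable weights and constants, assign each point to the center minimizing a constant plus the weight of its violated pointers in $\mathcal P^\mu$. This rule has $k$-means price at most $290$.

### 4.3 The weights must depend on the cluster

In the post-processing of Klepper et al., the weight of a cut depends only on its cost. For $k$-means, a single vote cannot be weighted in this way.

**Theorem 3 (Common weights do not suffice).** For infinitely many $k$ there are centers and a dataset on which every vote with common weights has $k$-means price $\Omega(k^{1/3})$, however many cuts it uses.

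## 5 Use Case: $k$-medians

### 5.1 Main result

For $k$-medians, common weights are enough. Each point goes to the center whose answers are nearest to its own in weighted Hamming distance. Feature-based data is thereby reduced to a binary questionnaire.

**Theorem 4 (Linearly many cuts preserve the $k$-medians cost).** For any $k$ centers and any finite dataset, one can compute in polynomial time a vote with common weights that has

1. $O(k/\varepsilon^2)$ cuts and price at most $1+\varepsilon$, for any given $\varepsilon\in(0,1]$; or
2. at most $m$ cuts and price at most $1+2\big(1-\sqrt{(k-1)/m}\big)^{-2}$, for any given $m\ge k$.

Part 2 gives a price independent of $k$ as soon as $m\ge(1+c)k$ for a constant $c>0$.

### 5.2 The number of cuts cannot be reduced

**Theorem 5 (Lower bound for all rules).** For all $m\ge k\ge2$ there are $k$ centers and a finite weighted dataset with the following property. Every rule that chooses a center from the answers to $m$ cuts has price at least
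$$1+\sqrt{\frac{k-1}{32m}}$$
for both $k$-medians and $k$-means. For $k$-medians this holds even if the rule may output arbitrary points in place of the centers.

### 5.3 Summary

Once $m/k$ exceeds an absolute constant, the worst-case price of $m$ cuts for $k$-medians is $1+\Theta(\sqrt{k/m})$. For $k$-means with given centers, the excess over $1$ obeys the same law up to logarithmic factors, once $m$ exceeds a constant multiple of $k\log k$.

## 6 Related work

**Threshold trees.** Dasgupta et al. (2020) introduced the price of explainability. Gupta et al. (2023) determined it for $k$-medians and proved the bound $O(k\log\log k)$ for $k$-means. With $(1+c)k$ leaves, Makarychev and Shan (2022) obtain $O(c^{-1}\log^2k\log\log k)$ for $k$-means. Our results concern a different model. A vote consults all its cuts, whereas a tree consults one path. That path may, however, have to contain $k-1$ cuts (Deng et al., 2023).

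**Selecting coordinates.** Cohen et al. (2015) preserve the $k$-means cost with $O(k/\varepsilon^2)$ reweighted features. The work closest to Theorem 1 is that of Herold et al. (2025). They find an approximate nearest center by reading $k\cdot\mathrm{poly}(\log k,1/\varepsilon)$ coordinates, sampled by their largest share in a pairwise distance. Our maximum over pairs follows this idea.

These methods read real values. Cutting each selected coordinate between consecutive centers can take $k-1$ cuts per coordinate, and about $k^2$ in total. Lemmas 7 and 8 remove this factor of $k$.

**Sparsification.** Theorem 4 combines the standard cut representation of $\ell_1$ with results of Boutsidis et al. (2014) and Cohen et al. (2016), which build on Batson et al. (2012). Splitting off the top singular directions of the residuals follows Cohen et al. (2015). Lemma 6 is an instance of the equivalence theorem of Kiefer and Wolfowitz (1960). The use of electrical quantities for sampling goes back to Spielman and Srivastava (2011).

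**Boosting.** Weighted votes of threshold tests are the classical output of boosting (Freund and Schapire, 1997). Klepper et al. liken tangles to boosting. Our theorems quantify one side of that analogy: how many cuts have to be aggregated to reproduce a given clustering.

## 7 Conclusion

The price that threshold trees pay does not come from their cuts being axis-parallel. When the cuts vote, almost linearly many of them reproduce any $k$-means or $k$-medians solution up to a factor $1+\varepsilon$.

Two questions remain open. We do not know whether $O(k)$ cuts give a constant price for $k$-means. We also do not know whether the subsets in Theorem 2 can be taken to be initial segments of one ordering of the cuts, as the tangle search tree would require.

# Appendix

## I Background on Poisson sums

Let $\Pi$ be a Poisson process with finite intensity measure $\kappa$, and let $Z=\sum_{p\in\Pi}f(p)$. Then $\mathbb EZ=\int f\,d\kappa$ and $\mathbb Ee^{sZ}=\exp\int(e^{sf}-1)\,d\kappa$ (Last and Penrose, 2017).

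The usual Chernoff argument gives two tail bounds. If $|f|\le b$ and $\int f^2d\kappa\le v$, then
$$\mathbb P(|Z-\mathbb EZ|>t)\le2\exp\!\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{1}$$
If $0\le f\le b$, then
$$\mathbb P(Z\le\mathbb EZ/2)\le\exp(-\mathbb EZ/(8b)).\tag{2}$$

We also use the Mecke formula. For $f\ge0$ and any event $B$,
$$\mathbb E[Z\,\mathbf 1\{\Pi\in B\}]=\int f(p)\,\mathbb P(\Pi\cup\{p\}\in B)\,d\kappa(p).\tag{3}$$

## II Proofs

### II.1 The total density of cuts

For $f:C\to\mathbb R$ and $e=\{\mu,\nu\}$, write $\nabla_ef=|f(\mu)-f(\nu)|$.

**Lemma 6 (A network on the centers).** There are conductances $c_e\ge0$ with $\sum_ec_e\rho_e^2=k-1$ such that, for every $f$ and every pair $e$,
$$(\nabla_ef)^2\le\rho_e^2\sum_{e'}c_{e'}(\nabla_{e'}f)^2 .$$

*Proof.* For $e=\{\mu,\nu\}$ let $b_e=\mathbf 1_\mu-\mathbf 1_\nu$. These vectors span the $(k-1)$-dimensional space of zero-sum vectors. On this space put $L=\sum_ec_eb_eb_e^\top$, and maximize $\det L$ over $c\ge0$ with $\sum_ec_e\rho_e^2=k-1$.

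At the maximum $L$ is invertible. The first-order conditions for $\log\det L$ give a number $t$ with $b_e^\top L^{-1}b_e\le t\rho_e^2$, with equality whenever $c_e>0$. Multiplying by $c_e$ and summing gives $k-1=t(k-1)$, so $t=1$.

We may assume that $f$ has sum zero. By Cauchy–Schwarz, $(b_e^\top f)^2\le(b_e^\top L^{-1}b_e)\,f^\top Lf\le\rho_e^2\,f^\top Lf$. ∎

Spread the energy of the network over the cuts by setting
$$\lambda_i(\theta)=\sum_ec_e\,\delta_{e,i}\,\mathbf 1\{\theta\in I_{e,i}\}.$$
Then $\sum_i\int\lambda_i=\sum_ec_e\rho_e^2=k-1$.

**Lemma 7 (The network serves every pair in every coordinate).** For all $e$ and $i$, we have $\lambda_i\ge\delta_{e,i}/(2\rho_e^2)$ on at least half of $I_{e,i}$.

*Intuition:* a long stretch with little energy would give the pair a large effective resistance, which Lemma 6 forbids.

*Proof.* Let $A\subseteq I_{e,i}$ be the set where the inequality fails, and write $|\cdot|$ for Lebesgue measure. Put $f(\mu)=|A\cap(-\infty,\mu_i]|$. Then $\nabla_ef=|A|$, and for every pair $e'$,
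$$(\nabla_{e'}f)^2=|A\cap I_{e',i}|^2\le\delta_{e',i}\,|A\cap I_{e',i}|.$$
Lemma 6 gives $|A|^2\le\rho_e^2\int_A\lambda_i\le|A|\,\delta_{e,i}/2$. ∎

**Lemma 8 (Total mass).** We have $\int\pi\le32(k-1)(J+1)$, where $J=\lceil\log_2(1/\eta)\rceil$.

*Proof.* Fix a coordinate $i$ and omit it from the notation. Consider only pairs with $\delta_e>0$. For $0\le j\le J$, the set $K_{e,j}=\{\theta:D_e(\theta)\le2^j\delta_e\}$ is an interval. It contains $I_e$ and has length at most $2^{j+1}\delta_e$. Put
$$\pi^{(j)}(\theta)=\max_e\frac{\delta_e}{\rho_e^2}\,\mathbf 1\{\theta\in K_{e,j}\}.$$
Since $D_e\ge\delta_e/2$ everywhere, we have $\pi\le\sum_{j=0}^J2^{1-j}\pi^{(j)}$.

For $t>0$, the set $\{\pi^{(j)}>t\}$ is the union of the intervals $K_{e,j}$ with $\delta_e/\rho_e^2>t$. By Lemma 7, each of these satisfies
$$|K_{e,j}|\le2^{j+2}\,|K_{e,j}\cap\{\lambda>t/2\}|.$$
A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence $|\{\pi^{(j)}>t\}|\le2^{j+3}|\{\lambda>t/2\}|$.

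Integrating over $t$ gives $\int\pi^{(j)}\le2^{j+4}\int\lambda$. Now sum over $j$ and over the coordinates. ∎

**Lemma 9 (The check succeeds).** A sample satisfies conditions 1–3 with probability at least $1/2$.

*Proof.* By Lemma 8 and Markov's inequality, condition 1 fails with probability at most $1/4$. For a fixed pair, $|\mathcal P_e|$ is Poisson with mean $2\Lambda\ln(2/\eta)\ge\Lambda$. So condition 2 fails with probability at most $e^{-\Lambda/3}$.

Each sum in condition 3 has mean $\int t_e=\rho_e^2/2$. On $I_{e,i}$ we have $t_e\le\delta_{e,i}$ and $\pi\ge\pi_e\ge\delta_{e,i}/\rho_e^2$, so each term is at most $\rho_e^2/\Lambda$. By (2), the sum is too small with probability at most $e^{-\Lambda/16}$.

The total failure probability is at most $\frac14+\frac32k^2e^{-\Lambda/16}\le\frac12$. ∎

Condition 3 has the following consequence. A cut that separates $\mu$ from $\nu$ separates any $x$ from one of them. So for an accepted sample, every $x$ and every $e=\{\mu,\nu\}$ satisfy
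$$S_\mu(x)+S_\nu(x)\ge\rho_e^2/4\qquad\text{and}\qquad S^e_\mu(x)+S^e_\nu(x)\ge\rho_e^2/4.\tag{4}$$

### II.2 Proof of Theorem 1

The size bounds are conditions 1 and 2.

Fix $x$, let $\mu$ be a nearest center, and put $r=\|x-\mu\|_2$ and $d_\nu=\|x-\nu\|_2^2$. We omit the argument $x$ from penalties. Until the last step, probabilities refer to a single sample before the check. For every center $\nu$ define
$$g_\nu(i,\theta)=2|\theta-\nu_i|\,\mathbf 1\{(i,\theta)\text{ separates }x\text{ from }\nu\}.$$
Then $\int g_\nu=d_\nu$, and in particular $\mathbb ES_\mu\le r^2$.

For $\nu\ne\mu$ let $e=\{\mu,\nu\}$, and abbreviate $\rho=\rho_e$, $\delta_i=\delta_{e,i}$ and $D=D_{e,i}(\theta)$. Note that $\rho^2\le4d_\nu$.

**Step 1: irrelevant cuts nearly cancel.** Suppose that $(i,\theta)$ is not relevant for $e$. If $\delta_i=0$, then $g_\nu=g_\mu$. Otherwise $\mu$ and $\nu$ lie on the same side of the cut, and $|\theta-\mu_i|\ge(1/\eta-1)\delta_i$. In both cases
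$$|g_\nu-g_\mu|\le2\eta\,g_\mu.\tag{5}$$

Let $h_\nu$ equal $g_\nu-g_\mu$ on the cuts relevant for $e$, and $0$ elsewhere. Define
$$Z_\nu=\sum_{P\in\mathcal P}\frac{h_\nu(P)}{\Lambda\pi(P)}\ \text{ for one vote},\qquad Z_\nu=\sum_{P\in\mathcal P_e}\frac{h_\nu(P)}{\Lambda\pi_e(P)}=S^e_\nu-S^e_\mu\ \text{ for duels}.$$
By (5), in both cases
$$\mathbb EZ_\nu=\int h_\nu\ge d_\nu-(1+2\eta)r^2.$$
For one vote, (5) also gives $S_\nu-S_\mu\ge Z_\nu-2\eta S_\mu$.

**Step 2: relevant cuts concentrate.** We have $|h_\nu|\le2\delta_i$. Inside $I_{e,i}$ this holds because both $g_\mu$ and $g_\nu$ lie in $[0,2\delta_i]$. Outside it holds because their indicators coincide. Since $\pi\ge\pi_e$, each term of $Z_\nu$ has absolute value at most
$$\frac{2\delta_i}{\Lambda\pi_e}=\frac{2\rho^2D}{\Lambda\delta_i}\le\frac{2\rho^2}{\Lambda\eta}=:b.$$

Put $u_i=|x_i-\mu_i|$. The function $h_\nu(i,\cdot)$ vanishes unless $\theta$ lies in $I_{e,i}$ or between $x_i$ and $\mu_i$. This set has length at most $\delta_i+u_i$, and on it $D\le\delta_i+u_i$. So the variance of $Z_\nu$ is at most
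$$\int\frac{h_\nu^2}{\Lambda\pi_e}\le\frac{4\rho^2}{\Lambda}\sum_i(\delta_i+u_i)^2\le\frac{8\rho^2(\rho^2+r^2)}{\Lambda}.$$

For $j\in\{1,2\}$, let $B_j$ be the event that $|Z_\nu-\mathbb EZ_\nu|>j\eta(\rho^2+r^2)$ for some $\nu\ne\mu$. By (1),
$$\mathbb P(B_2)\le\mathbb P(B_1)\le2k\,e^{-\eta^2\Lambda/18}=\eta/k.$$

**Step 3: the typical case.** Outside $B_2$, every $\nu\ne\mu$ satisfies
$$Z_\nu\ge(1-8\eta)d_\nu-(1+4\eta)r^2=(1-8\eta)(d_\nu-r^2)-12\eta r^2.\tag{6}$$
Suppose that $\nu\ne\mu$ is chosen.

- For one vote, $S_\nu\le S_\mu$, so $Z_\nu\le2\eta S_\mu$.
- For duels, (6) shows that every deficit of $\mu$ is at most $12\eta r^2$. The same then holds for the chosen center, so $Z_\nu\le12\eta r^2$.

Since $\eta\le1/16$, in both cases (6) gives
$$d_\nu-r^2\le48\eta r^2+4\eta S_\mu.\tag{7}$$

**Step 4: the exceptional case.** A small failure probability is not enough here, because $r$ may be tiny compared with the distances between centers.

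Put $T=S_\mu$ for one vote and $T=\sum_{e\ni\mu}S^e_\mu$ for duels. Suppose that the sample is accepted and that $\nu\ne\mu$ is chosen.

- For one vote, (4) and $S_\nu\le S_\mu$ give $\rho^2\le8T$.
- For duels, every deficit of $\mu$ is at most $T$, so $Z_\nu\le T$. By (4), $Z_\nu\ge\rho^2/4-2T$. Hence $\rho^2\le12T$.

As $d_\nu\le2r^2+2\rho^2$, in both cases
$$d_\nu-r^2\le r^2+24T.\tag{8}$$

The variable $T$ is the sum of a nonnegative function over the marked Poisson process, and $\mathbb ET\le kr^2$. Adding one marked cut changes each $Z_\nu$ by at most $b\le\eta\rho^2$. So if the enlarged sample lies in $B_2$, the original one lies in $B_1$. By (3),
$$\mathbb E[T\,\mathbf 1_{B_2}]\le\mathbb ET\cdot\mathbb P(B_1)\le\eta r^2.$$

**Step 5: conclusion.** Use (7) outside $B_2$ and (8) on $B_2$. This gives
$$\mathbb E\big[(d_{\hat\mu(x)}-r^2)\,\mathbf 1\{\text{accepted}\}\big]\le(48+4+1+24)\,\eta r^2=77\eta r^2.$$
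By Lemma 9, conditioning on acceptance at most doubles this bound, to $154\eta r^2=\varepsilon r^2$. ∎

### II.3 Proof of Theorem 2

Run the algorithm with $\eta=1/16$ and use the weights of the single vote. Let $s_{\mu,i}^2$ be the average of $(x_i-\mu_i)^2$ over $V_\mu$. Let $\mathcal P^\mu$ consist of the cuts in $\mathcal P$ with $|\theta-\mu_i|>2s_{\mu,i}$.

By Markov's inequality, each such cut separates at most a quarter of $V_\mu$ from $\mu$. Any three sides therefore share at least a quarter of $V_\mu$. This proves part 1.

For part 2, count every cut outside $\mathcal P^\mu$ as violated. The resulting penalty $S'_\mu$ has the required form, and $S'_\mu\ge S_\mu$. Before the check, the expected weight of the cuts outside $\mathcal P^\mu$ is at most $8\sum_is_{\mu,i}^2$. Summing over the data and using Lemma 9, an accepted sample satisfies
$$\mathbb E\sum_\mu\sum_{x\in V_\mu}S'_\mu(x)\le2(1+8)\,\mathrm{cost}(V,C).$$

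If $x\in V_\mu$ is assigned to $\nu$, then (4) gives $\|\mu-\nu\|_2^2\le8S'_\mu(x)$. Hence $\|x-\nu\|_2^2\le2\|x-\mu\|_2^2+16S'_\mu(x)$. The expected price is at most $2+16\cdot18=290$, so some accepted sample meets this bound. ∎

### II.4 Proof of Theorem 3

Let $q\ge16$ be a power of two and put $\ell=q/16$. Index $q$ coordinates by the field $\mathbb F_q$. Fix a map $\psi:\mathbb F_q\to\{1,\dots,\ell\}$ whose fibers all have size $16$.

For each triple $(j,a,b)\in\mathbb F_q^3$ put $s_i=\psi(a+bi)$ and define three points:

| | coordinate $j$ | coordinate $i\ne j$ |
|---|---|---|
| $\mu$ | $0$ | $s_i-1$ |
| $\nu$ | $\ell$ | $s_i$ |
| $x$ | $0$ | $s_i$ |

One further coordinate is constant within each triple and keeps different triples at distance at least $\ell$. The centers are all the points $\mu$ and $\nu$, so $k=2q^3$. The data are all the points $x$ and $\nu$, so $\mathrm{cost}(V,C)\le q^4$.

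Consider a vote with common weights. Let $w_{i,s}$ be the weight of its cuts $(i,\theta)$ with $\theta\in[s-1,s)$, and let $W_i=\sum_{s=1}^{\ell}w_{i,s}$. Within a triple,
$$S_\mu(x)=\sum_{i\ne j}w_{i,s_i}\qquad\text{and}\qquad S_\nu(x)=W_j.$$
Let $H$ be a set of $q/2$ coordinates with the largest $W_i$, and fix $j\notin H$.

Suppose first that $W_j=0$. Then the data points $x$ and $\nu$ have identical penalties and receive the same center. One of them pays at least $\ell^2$.

Suppose now that $W_j>0$. Choose $(a,b)$ uniformly, so that the $s_i$ are uniform and pairwise independent. The variable $X=\sum_{i\in H}\min\{w_{i,s_i},W_j\}$ has mean at least $|H|W_j/\ell=8W_j$ and variance at most $W_j\,\mathbb EX$. Chebyshev's inequality gives $\mathbb P(X\le W_j)\le8/49$. Whenever $X>W_j$, the point $x$ is not assigned to $\mu$ and pays at least $\ell^2$.

Thus at least a quarter of all triples pay at least $\ell^2$. The price is at least $\ell^2/(4q)=q/1024=\Omega(k^{1/3})$. ∎

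### II.5 Proof of Theorem 4

We use two known results. In both, $\Omega$ is a nonnegative diagonal matrix that can be computed in polynomial time.

**(A)** (Cohen et al., 2016.) If $\|A\|\le1$, $\|A\|_F^2\le K$ with $K\ge1$, and $\eta\in(0,1)$, there is an $\Omega$ with $O(K/\eta^2)$ nonzero entries such that $\|A^\top(\Omega-I)A\|\le\eta$.

**(B)** (Boutsidis et al., 2014.) Let $U$ have $K$ orthonormal columns, let $R$ have the same number of rows, and let $m>K$. There is an $\Omega$ with at most $m$ nonzero entries such that $U^\top\Omega U\succeq(1-\sqrt{K/m})^2I$ and $\operatorname{tr}(R^\top\Omega R)\le\|R\|_F^2$.

In each coordinate, take one cut $P$ in every gap between consecutive values of $V\cup C$, and let $l_P$ be the length of the gap. Define $\varphi(y)_P=\sqrt{l_P}$ if $y$ lies on the upper side of $P$, and $0$ otherwise. Then $\|\varphi(y)-\varphi(y')\|_2^2=\|y-y'\|_1$ on $V\cup C$.

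Let $\mu(x)$ be a nearest center, and let $R$ have the columns $r_x=\varphi(x)-\varphi(\mu(x))$. Then $\|R\|_F^2=\mathrm{cost}(V,C)$. A matrix $\Omega$ defines the common weights $w(P)=\Omega_{PP}\,l_P$. Their penalties are
$$S_\nu(x)=(\varphi(x)-\varphi(\nu))^\top\Omega\,(\varphi(x)-\varphi(\nu)).$$

**Part 1.** Let the columns of $U$ be an orthonormal basis of the span of all differences $\varphi(\nu)-\varphi(\mu)$ and the top $k$ left singular vectors of $R$. There are at most $2k$ columns. The matrix $R'=(I-UU^\top)R$ satisfies $\|R'\|\le\|R\|_F/\sqrt k$.

Apply (A) with $\eta=\varepsilon/26$ to
$$A=\big[\,U,\ \sqrt k\,R'/\|R\|_F\,\big],$$
omitting the second block if $R=0$. The two blocks have orthogonal ranges, so $\|A\|\le1$ and $\|A\|_F^2\le3k$.

With $E=\Omega-I$ we obtain $\|U^\top EU\|\le\eta$ and $\|U^\top ER'\|\le\eta\|R\|_F/\sqrt k$. The second matrix has rank at most $2k$. Since $R=UU^\top R+R'$,
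$$\|U^\top ER\|_F\le(1+\sqrt2)\,\eta\|R\|_F\le3\eta\|R\|_F.$$

Suppose that $x$ is assigned to $\nu$. Put $\mu=\mu(x)$, $z=\varphi(\nu)-\varphi(\mu)$ and $e_x=\|U^\top Er_x\|_2$. The excess cost of $x$ is $\Delta_x=\|z\|_2^2-2z^\top r_x$. The inequality $S_\nu(x)\le S_\mu(x)$ says that $z^\top\Omega z-2z^\top\Omega r_x\le0$. As $z$ lies in the range of $U$,
$$\Delta_x\le\eta\|z\|_2^2+2\|z\|_2\,e_x\le2\eta\|z\|_2^2+e_x^2/\eta.$$
The triangle inequality in $\ell_1$ gives $\|z\|_2^2\le2\|x-\mu\|_1+\Delta_x$. Summing over $x$,
$$(1-2\eta)\sum_x\Delta_x\le(4+9)\,\eta\,\mathrm{cost}(V,C).$$
Hence the price is at most $1+26\eta=1+\varepsilon$.

**Part 2.** Apply (B), with $U$ spanning only the differences $\varphi(\nu)-\varphi(\mu)$. Put $\beta=(1-\sqrt{(k-1)/m})^2$. Then $\sum_xS_{\mu(x)}(x)\le\mathrm{cost}(V,C)$, and the cuts separating two centers $\mu$ and $\nu$ have weight at least $\beta\|\mu-\nu\|_1$.

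If $x$ is assigned to $\nu$ and $\mu=\mu(x)$, then
$$\beta\|\mu-\nu\|_1\le S_\mu(x)+S_\nu(x)\le2S_\mu(x).$$
Thus $\|x-\nu\|_1\le\|x-\mu\|_1+2S_\mu(x)/\beta$. Summing over $x$ gives the claim. ∎

### II.6 Proof of Theorem 5

Put $\gamma=\sqrt{(k-1)/(32m)}<1/4$. Take $k-1$ disjoint blocks of $N$ coordinates each. The centers are the origin and the indicator vectors of the blocks.

A data point is generated as follows. Choose a block $j$ and a sign $s\in\{\pm1\}$ uniformly. The coordinates in block $j$ are independent Bernoulli variables with mean $1/2+s\gamma$, and all other coordinates are $0$. This distribution is our weighted dataset. Its reference cost is at most $N(1/2-\gamma)$ for both objectives.

Fix $m$ cuts, and let $m_j$ be the number of coordinates in block $j$ that they use. The answers are determined by $j$ and the values of these coordinates. Call this information $\mathcal F$.

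Given $j$, the mean of $|\mathbb E[s\mid\mathcal F]|$ equals the total variation distance between the two product measures on the $m_j$ coordinates. The Kullback–Leibler divergence per coordinate is
$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$
By Pinsker's inequality and concavity,
$$\mathbb E\,\big|\mathbb E[s\mid\mathcal F]\big|\le\frac1{k-1}\sum_j\gamma\sqrt{8m_j}\le\gamma\sqrt{\frac{8m}{k-1}}=\frac12.$$

Given $\mathcal F$, each unused coordinate of block $j$ is Bernoulli with mean $1/2+\gamma\,\mathbb E[s\mid\mathcal F]$. Whatever point the rule outputs, this coordinate contributes at least $1/2-\gamma\,|\mathbb E[s\mid\mathcal F]|$ to the expected $\ell_1$ cost. The total cost is therefore at least $(N-m)(1-\gamma)/2$.

If the output is a center, all vectors involved are binary, so the $k$-means cost equals the $\ell_1$ cost. Since $(1-\gamma)/(1-2\gamma)>1+\gamma$, the price is at least $1+\gamma$ for large $N$. ∎
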